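# A Short Proof That Greedy Decoding Orders Are Max-Min Optimal in $K$-User Memoryless Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive decoding is studied in a $K$-user memoryless interference channel with fixed, independent inputs and finite mutual informations. Every receiver decodes one user at a time and stops at its own. Maddah-Ali, Mahdavi-Doost, and Khandani showed that a greedy rule, run separately at each receiver, maximizes the minimum user rate over all choices of decoding orders. In this paper, their theorem is proven by a single chain of inequalities, without case analysis, induction, or rearrangement of the orders. The only tools are the chain rule and the non-negativity of mutual information.

## I. Introduction

When several wireless links share a band, each receiver hears signals that are meant for others. These signals are codewords, so the receiver may decode and cancel them. However, a user decoded at an unintended receiver must keep its rate low enough for that receiver as well.

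The study of interference channels goes back to [1], and the benefit of decoding interference is demonstrated in [2], [3]. In [4], Maddah-Ali, Mahdavi-Doost, and Khandani prove that, for fixed independent inputs, greedy decoding orders maximize the minimum rate under successive decoding. Their proof, adapted from the multi-access case [5], quotes the submodularity of a mutual information set function. It then fixes a user of minimum rate and examines four kinds of rearrangement of the orders. The situation where this user is limited by its own receiver is left to a similar argument. Related ordering rules appear in [6], [7] for decision-feedback detection, and in [8] for group decoding.

Greedy rules for bottleneck objectives are also classical in combinatorial optimization, for example in scheduling [9] and in graph degeneracy [10], [11]. In [12], such a rule is shown to be optimal among the words of a given length in an antimatroid. The theorem of [4] can be reduced to that result by separating the objective over the receivers and padding the orders to a common length. In [13, Theorem 6.4], the antimatroid statement is proven by taking a shortest counterexample and distinguishing two cases.

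In this paper, we prove the theorem of [4] directly. We show that *every* rate constraint created by the greedy rule is at least the minimum rate of *any* competing orders. To do so, we look at the first user in the competing order that lies outside the set already decoded by the greedy rule. This device is not new: it is used in [13, Theorems 4.1 and 6.4], and a restricted form of it is used in the last case of the proofs in [4], [5]. Our contribution is to observe that one application of it proves the whole theorem, because the receiver's own user always lies outside that set. The case distinctions, the reductions, and the polymatroid and antimatroid structures are then unnecessary.

## II. Problem Formulation

Let $E=\{1,\ldots,K\}$ be the set of users of a memoryless channel $\Pr(y_1,\ldots,y_K|x_1,\ldots,x_K)$. As in [4], each user has its own codebook with a fixed input distribution, so that the inputs are independent:

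$$\Pr(x_1,\ldots,x_K)=\prod_{k\in E}\Pr(x_k). \tag{1}$$

All mutual informations below are assumed finite. For $A\subseteq E$, we write $x_A=(x_i)_{i\in A}$.

**Definition 1** *A decoding order for receiver $j$ is a list of distinct users that ends with $j$. A choice of one such list for each receiver is denoted by $\Pi$.*

The receiver decodes its list from first to last. In [4], the list is completed to a permutation of $E$ and written backwards. The added users are not decoded, and their positions affect no rate.

**Definition 2** *A triple $(j,k,A)$ is a step of $\Pi$ if user $k$ is in the list of receiver $j$ and $A$ is the set of users that precede $k$ in this list.*

Since $j$ comes last in its list, $j\notin A$ in every step $(j,k,A)$. The rate of user $k$ is the largest one allowed by all the steps in which it is decoded:

$$r_k(\Pi)=\min\big\{I(y_j;x_k|x_A)\ :\ (j,k,A)\text{ is a step of }\Pi\big\}. \tag{2}$$

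The set in (2) is not empty, because receiver $k$ decodes user $k$. The problem is to choose $\Pi$ so as to maximize $\min_i r_i(\Pi)$.

## III. Preliminaries

We need two standard consequences of the chain rule (see, e.g., [14, Section II-C]). First, if $B\subseteq A\subseteq E$ and $z\in E-A$, then

$$I(y_j;x_z|x_B)\ \le\ I(y_j,x_{A-B};x_z|x_B)\ =\ I(y_j;x_z|x_A). \tag{3}$$

The inequality holds because $I(x_{A-B};x_z|y_j,x_B)\ge 0$. The equality holds because $I(x_{A-B};x_z|x_B)=0$ by (1).

The second fact serves only to translate the rule of [4], which is written in terms of $f^{(j)}(S)=I(y_j;x_S|x_{E-S})$. For $z\in E-A$,

$$f^{(j)}(E-A)=I(y_j;x_z|x_A)+f^{(j)}(E-A-\{z\}). \tag{4}$$

The left side does not depend on $z$. Hence, minimizing the last term over $z$ is the same as maximizing $I(y_j;x_z|x_A)$.

## IV. Algorithm

In this section, we restate the algorithm of [4] in the above notation and prove that it is optimal.

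**Algorithm I** ([4])

Each receiver $j\in E$ builds its list as follows.

1) Start with the empty list and $A=\varnothing$.
2) Choose $k\in E-A$ that minimizes $f^{(j)}(E-A-\{k\})$, breaking ties arbitrarily. By (4), this means that
$$I(y_j;x_k|x_A)=\max_{z\in E-A}I(y_j;x_z|x_A). \tag{5}$$
3) Append $k$ to the list. If $k=j$, stop. Otherwise, add $k$ to $A$ and return to 2).

(Two evident misprints in [4] are corrected here. The excluded set in its second instruction is the set of decoded users, and the stopping test in its third refers to user $j$.)

**Theorem 1** ([4, Theorem 1]) *In the model of Section II, let $\Pi^*$ be any output of Algorithm I. Then every choice of decoding orders $\Pi$ satisfies*

$$\min_i r_i(\Pi^*)\ \ge\ \min_i r_i(\Pi). \tag{6}$$

*Proof:* Let $(j,k,A)$ be any step of $\Pi^*$. The list of receiver $j$ in $\Pi$ contains a user outside $A$, namely $j$. Let $\nu$ be the first user outside $A$ in that list, so that the set $B$ of its predecessors is contained in $A$. Then

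$$\min_i r_i(\Pi)\ \overset{(2)}{\le}\ I(y_j;x_\nu|x_B)\ \overset{(3)}{\le}\ I(y_j;x_\nu|x_A)\ \overset{(5)}{\le}\ I(y_j;x_k|x_A). \tag{7}$$

By (2), the minimum of the right side over all steps of $\Pi^*$ is $\min_i r_i(\Pi^*)$. ∎

The remarks below comment on the proof and are not needed for it.

**Remark 1** Cases 1–3 of [4] are the instances of (7) with $\nu=k$, and Case 4 is the instance with $\nu\ne k$. The chain makes no distinction between them, nor between $k=j$ and $k\ne j$.

**Remark 2** The proof is unchanged if $I(y_j;x_k|x_A)$ is replaced, in (2) and (5), by any real numbers $c_j(k,A)$ that are non-decreasing in $A$. In particular, it covers arbitrary rank functions $f^{(j)}$, as the argument of [4] does. For these, take $c_j(k,A)=f^{(j)}(E-A)-f^{(j)}(E-A-\{k\})$. When $B\subseteq A$ and $k\notin A$, the inequality $c_j(k,B)\le c_j(k,A)$ is the submodular inequality for the sets $E-A$ and $E-B-\{k\}$.

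**Remark 3** Assumption (1), which is implicit in [4], cannot be dropped. Let $K=2$, let $a,b$ be independent fair bits, and set $x_1=a$ and $x_2=y_1=y_2=(a,b)$. Algorithm I makes receiver 1 decode user 2 first, and (2) gives $r_1=0$. If each receiver decodes only its own user, (2) gives $(r_1,r_2)=(1,2)$ bits.

### A. Special Case: Gaussian Interference Channels

Consider a scalar channel with independent, circularly symmetric complex Gaussian inputs of powers $p_i$. Let $g_{j,i}$ be the power gain from user $i$ to receiver $j$, and let $\sigma_j^2>0$ be the variance of the additive Gaussian noise at receiver $j$. For $z\notin A$,

$$I(y_j;x_z|x_A)=\log_2\frac{N_j(A)}{N_j(A)-g_{j,z}p_z},\qquad N_j(A)=\sigma_j^2+\sum_{i\in E-A}g_{j,i}p_i. \tag{8}$$

The quantity $N_j(A)$ is common to all candidates $z$, so (5) selects a remaining user with the largest received power $g_{j,z}p_z$. Theorem 1 therefore recovers the Gaussian rule of [4]: the minimum rate is maximized over all decoding orders when each receiver decodes in non-increasing order of received power until it reaches its own user.
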